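# Cascading Bandits Without Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inference cascade passes a query through $K$ models and returns the first answer that a scoring module accepts. Existing guarantees for learning the order from user feedback assume that the models behave independently, although they all see the same query. We remove this assumption. If the scorers are arbitrarily correlated and the accuracies drift adversarially, a simple policy has regret $O(\sqrt{KT\log K})$, which is optimal up to the logarithm. The same policy has bounded regret on stationary instances whose optimal order uses every model. If accuracy also depends on the query, the known confidence-bound policy has linear regret. We show that regret $\mathrm{poly}(K)\sqrt{T\log T}$ remains attainable for adversarial queries whenever they agree on a ranking of the models. For rankings with two tiers the minimax regret is $\tilde\Theta(K^{3/2}\sqrt T)$. Without a ranking it is $2^{K/2}\sqrt T$, up to a factor polynomial in $K$.

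**Index Terms:** cascade bandits, sleeping bandits, minimax regret

## I. Introduction

Inference at the network edge is often served by several small models rather than by one large model. A common design, used in FrugalGPT [1], is the cascade. The models are tried in turn, and a scoring module accepts or rejects each answer. The first accepted answer goes to the user, who reports whether it was satisfactory. The operator has to learn a good order from these reports.

Sri Prakash, Karamchandani and Moharir [2] formulated this task as a bandit problem. Their scorers accept independently, and each model has a fixed error probability. They showed that it is optimal to sort the models by error probability, and that Lower Confidence Bound (LCB) and Thompson Sampling policies have bounded regret.

Because the models share a query, this picture can fail in two ways. First, their scorers are correlated. Second, the feedback is *confounded*: a model placed late sees only queries that the others rejected, so its observed accuracy depends on its position. Neither effect can be read off directly, since the scorers behind the displayed model are never run. We ask whether a cascade can still be learned, and at what price.

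Independence is also assumed in the original cascading bandit [3] and in the recent extension of [2] to costs and shortlists [4]. Dependence has been studied for *sleeping bandits*, where the learner sees the set of accepting arms before acting. There, regret $O(K\sqrt{T\log K})$ is attainable with no assumptions [5]. For i.i.d. sets and adversarial losses, the work in [6]–[8] led to the rate $\tilde O(\sqrt{KT})$ of Schneider and Zimmert [9]. These algorithms use the observed sets, which a cascade hides.

A cascade is also an instance of mediator feedback. In that setting, adversarial robustness and bounded regret were recently combined when the map from actions to displayed arms is known [10]. Here that map has exponentially many unknown parameters. Unknown observation probabilities are likewise the obstacle in adversarial MDPs, where it was recently overcome [11], [12].

Our contributions are the following bounds. The four classes of queries are defined in Section II.

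| Queries | Upper bound | Lower bound |
|---|---|---|
| Unconfounded | $O(\sqrt{KT\log K})$ | $\Omega(\sqrt{KT})$ (classical) |
| Two-tier | $O(K^{3/2}\sqrt T)$ | $\Omega(K^{3/2}\sqrt T/\log^5K)$ |
| Ranked | $O(K^3\sqrt{T\log (KT)})$ | as for two-tier |
| Unrestricted | $O(\sqrt{2^KTK\log K})$ | $\Omega(\sqrt{2^KT})$ |

Correlation alone is therefore almost free, and it leaves room for bounded regret. Under confounding, not seeing the scorers costs a factor of about $\sqrt K$ with two tiers, and an exponential factor in general. We do not determine the exponent of $K$ for general rankings, which lies between $3/2$ and $3$. The two new lower bounds require long horizons. All results are theoretical, and we report no simulations.

## II. Problem Setup

There are $K\ge2$ arms. The query in slot $t$ consists of a set $S_t\subseteq[K]$ of arms whose scorers would accept, and of error probabilities $p_i(t)\in[0,1]$. Nature may choose the query at random and using the past.

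Without seeing the query, the learner chooses an ordering $\mathcal L_t$ of the arms. Given the past, the two choices are independent. The first arm of $S_t$ in $\mathcal L_t$, denoted by $I_t$, is displayed. The learner observes only $I_t$ and the feedback $Y_t\sim\mathrm{Ber}(1-p_{I_t}(t))$. If $S_t=\emptyset$, nothing is displayed and $Y_t=0$.

Let $r_t(\mathcal L)=1-p_i(t)$, where $i$ is the first arm of $S_t$ in $\mathcal L$, and let $r_t(\mathcal L)=0$ if $S_t=\emptyset$. The regret is

$$\mathcal R(T)=\max_{\mathcal L}\ \mathbb E\sum_{t=1}^T\big(r_t(\mathcal L)-r_t(\mathcal L_t)\big).\tag{1}$$

We consider four classes of queries.

- **Unconfounded.** The set $S_t$ has a fixed, unknown law $D$ and is independent of $p(t)$ and of the past. Both $D$ and the sequence $p(t)$ are arbitrary.
- **Ranked.** There is a fixed, unknown ordering $\mathcal L^*$ such that $p_i(t)\le p_j(t)$ whenever $i,j\in S_t$ and $i$ precedes $j$ in $\mathcal L^*$. The queries are otherwise adversarial.
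- **Two-tier.** There is a fixed, unknown set $A$ of reliable arms. On each query the accepting arms in $A$ share one error probability, and those outside $A$ share another that is no smaller. Such queries are ranked.
- **Unrestricted.** Nothing is assumed.

The model of [2] is both unconfounded and ranked.

For positive weights $w$, the Plackett–Luce ordering $\mathrm{PL}(w)$ draws the arms without replacement, with probabilities proportional to $w$. The first arm of a set $S$ in this ordering is $i\in S$ with probability $w_i/\sum_{j\in S}w_j$. Logarithms are natural unless a base is shown.

## III. Results

We first describe the optimal static policy, and then give one algorithm for each class.

### A. Static Optimal Policy

**Theorem 1.** *For unconfounded queries, sorting the arms by increasing $\mathbb E\sum_tp_i(t)$ attains the maximum in (1). For ranked queries, $\mathcal L^*$ attains it.*

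*Proof.* Whether a query is served does not depend on the ordering. In the unconfounded case, the expected number of errors of a fixed ordering is $\sum_{S\neq\emptyset}D(S)\,\mathbb E\sum_tp_{i(S)}(t)$, where $i(S)$ is the first arm of $S$. Sorting minimizes every term. In the ranked case, $\mathcal L^*$ displays a best accepting arm on every query. ∎

**Remark 1.** Confounding defeats the LCB policy of [2] even with two arms and i.i.d. two-tier queries. Let half of the queries be accepted by both arms, with error probabilities $0.1$ and $0.2$. Let the other half be accepted by arm 1 only, with error probability $0.9$.

It is optimal to place arm 1 first. However, arm 1 is displayed on every hard query, so its lower confidence bound is asymptotically at least $0.5$. The bound for arm 2 is at most $0.2$ in all but finitely many slots. LCB therefore has regret $(0.05-o(1))T$.

### B. Hold and Decay

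For unconfounded queries, the usual approach would divide each observed error by the probability of displaying that arm. This probability depends on $D$. The Hold and Decay (HD) algorithm never estimates it. Instead, it charges each arm its last observed error in every slot until the arm is displayed again, and lets that charge decay slowly.

> **Algorithm 1: Hold and Decay**
>
> Set $\eta=\frac12\sqrt{(\log K)/K}$, $\eta_t=\eta/\sqrt t$ and $\hat p_i(1)=C_i(1)=0$. In slot $t$:
> 1. Play $\mathcal L_t\sim\mathrm{PL}(w(t))$, where $w_i(t)=e^{-\eta_tC_i(t)}$.
> 2. Set $z_i(t)=1-Y_t$ if $i$ is displayed, and $z_i(t)=\hat p_i(t)$ otherwise.
> 3. For all $i$, set $\hat p_i(t+1)=e^{-2\eta_t}z_i(t)$ and $C_i(t+1)=C_i(t)+\hat p_i(t)$.

Holding the last observation is the Counting Asleep Times estimator of Neu and Valko [7]. They obtained regret of order $T^{2/3}$ under bandit feedback and asked whether the technique could be extended. Our decay is a form of implicit exploration [13], tuned to outpace the change in the unknown display probabilities.

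**Theorem 2.** *For unconfounded queries and every $T$,*
$$\mathcal R^{HD}(T)\le5\sqrt{KT\log K}+K.$$

*Proof.* Let $\mathbb E_t$ condition on the past and on $p(t)$. The conditional probability of displaying arm $i$ is

$$q_i(t)=\sum_{S\ni i}D(S)\frac{w_i(t)}{\sum_{j\in S}w_j(t)}.$$

Step 2 gives

$$\mathbb E_t\,z_i(t)=\hat p_i(t)+q_i(t)\big(p_i(t)-\hat p_i(t)\big).\tag{2}$$

Let $q^*$ be the vector of display probabilities of a fixed ordering. The regret against it is $\mathbb E\sum_t\langle q(t)-q^*,p(t)\rangle$, which equals

$$\mathbb E\sum_t\langle q(t),p(t)-\hat p(t)\rangle+\mathbb E\sum_t\langle q^*,\hat p(t)-p(t)\rangle+\mathbb E\sum_t\langle q(t)-q^*,\hat p(t)\rangle.$$

Lemma 2 bounds the first term by $K+2K\sum_t\eta_t$ and the second by zero. Lemma 3, averaged over $S\sim D$, bounds the third. Since $\sum_t\eta_t\le2\eta\sqrt T$, the total is at most

$$K+\Big(4K\eta+\frac\eta4+\frac{\log K}{\eta}\Big)\sqrt T\le K+5\sqrt{KT\log K}.\qquad∎$$

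**Lemma 1.** *If arm $i$ accepts with positive probability, then $|\log(q_i(t+1)/q_i(t))|\le3\eta_t/2$. Consequently,*
$$\frac{\hat p_i(t+1)}{q_i(t+1)}\le e^{-\eta_t/2}\,\frac{z_i(t)}{q_i(t)}.\tag{3}$$

**Lemma 2.** *For every such arm,*
$$\mathbb E\sum_{t\le T}q_i(t)\big(p_i(t)-\hat p_i(t)\big)\le1+2\sum_{t\le T}\eta_t,\qquad \mathbb E\sum_{t\le T}\big(\hat p_i(t)-p_i(t)\big)\le0.$$

**Lemma 3.** *For every set $S$ and every $i\in S$,*
$$\sum_{t\le T}\left(\frac{\sum_{j\in S}w_j(t)\hat p_j(t)}{\sum_{j\in S}w_j(t)}-\hat p_i(t)\right)\le\frac{\log K}{\eta_T}+\frac18\sum_{t\le T}\eta_t.$$

The lemmas are proved in the Appendix. When every scorer always accepts, the problem is a $K$-armed bandit. Regret $\Omega(\sqrt{KT})$ is therefore unavoidable for $T\ge K$ [14].

The same algorithm retains bounded regret when the accuracies do not drift.

**Theorem 3.** *Suppose the queries are unconfounded, with constant error probabilities $p_1<\dots<p_K$. Let $\Delta=\min_i(p_{i+1}-p_i)$ and $\rho=\min_i\mathbb P(\min S_t=i)$. If $\rho>0$, then for every $T$,*
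$$\mathcal R^{HD}(T)=O\!\left(\frac{K^2}{\rho\Delta}\log\frac e{\rho\Delta}\right).$$

The proof is in the Appendix.

**Remark 2.** The condition $\rho>0$ says that the optimal ordering displays every arm with positive probability. The proofs in [2] need the stronger condition that every arm is sometimes the only one to accept. Some condition is necessary, since an ordinary bandit has $\rho=0$ and logarithmic regret.

### C. Move to Front

Under confounding, the feedback collected by an arm no longer measures its quality. The Move to Front (MF) algorithm instead credits the feedback to the arm placed first, whichever arm is displayed.

We use Tsallis-INF [15, Theorem 1] as a subroutine. It draws $J_t$ from a positive probability vector $w(t)$ and observes a loss $\ell_t(J_t)\in[0,1]$. If $\ell_t$ is independent of $J_t$ given the past, it guarantees

$$\mathbb E\sum_{t\le T}\big(\ell_t(J_t)-\ell_t(i)\big)\le4\sqrt{KT}+1\quad\text{for all }i.\tag{4}$$

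> **Algorithm 2: Move to Front**
>
> In slot $t$:
> 1. Obtain $w(t)$ from Tsallis-INF and play $\mathcal L_t\sim\mathrm{PL}(w(t))$.
> 2. Report the loss $1-Y_t$ for the first arm $J_t$ of $\mathcal L_t$.

The analysis applies the fixed-point idea of Blum and Mansour [16] to the move-to-front chain, whose stationary law is Plackett–Luce [17].

**Theorem 4.** *For unrestricted queries and every arm $i$,*
$$\mathbb E\sum_{t\le T}\mathbb 1\{i\in S_t\}\big(p_{I_t}(t)-p_i(t)\big)\le4\sqrt{KT}+1.\tag{5}$$
*For two-tier queries, $\mathcal R^{MF}(T)\le|A|(4\sqrt{KT}+1)=O(K^{3/2}\sqrt T)$.*

*Proof.* Write $\mathcal L^i$ for $\mathcal L$ with arm $i$ moved to the front. Deleting an arm from a Plackett–Luce ordering leaves a Plackett–Luce ordering of the others. We may therefore generate $\mathcal L_t$ as $\mathcal M_t^{J_t}$, where $\mathcal M_t\sim\mathrm{PL}(w(t))$ and $J_t\sim w(t)$ are independent.

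With a fresh uniform $u_t\in[0,1]$, put $\ell_t(i)=\mathbb 1\{u_t>r_t(\mathcal M_t^i)\}$ and $Y_t=1-\ell_t(J_t)$. Then (4) bounds $\mathbb E\sum_t(r_t(\mathcal M_t^i)-r_t(\mathcal L_t))$. Given the past and the query, $\mathcal M_t$ and $\mathcal L_t$ have the same law, so we may replace $\mathcal M_t^i$ by $\mathcal L_t^i$. Finally,

$$r_t(\mathcal L_t^i)-r_t(\mathcal L_t)=\mathbb 1\{i\in S_t\}\big(p_{I_t}(t)-p_i(t)\big),$$

which proves (5).

For two-tier queries and $i\in A$, each summand in (5) is nonnegative. It equals the regret of the slot when $i\in S_t$. Slots with $S_t\cap A=\emptyset$ have no regret. Summing (5) over $i\in A$ finishes the proof. ∎

The sum over $A$ may look wasteful, but it cannot be avoided.

**Theorem 5.** *There is a constant $c>0$ such that the following holds for all large $K$ and all $T\ge K^{50\log K}$. For every policy, there are adaptively chosen two-tier queries on which*
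$$\mathcal R(T)\ge c\,K^{3/2}\sqrt T/\log^5K.$$

The proof is in the Appendix. It builds queries on which the feedback depends only on the number of reliable arms placed before the first unreliable one. The learner can then test only a few arms per slot, and nature retires each arm before its tier can be learned.

**Remark 3.** A learner who sees $S_t$ has regret $O(K\sqrt{T\log K})$ on all queries [5]. Theorem 5 thus separates cascades from sleeping bandits.

### D. Pair Elimination

For general rankings we compare two arms by swapping them in adjacent positions. The swap matters only when both accept, so query difficulty cancels out. Maintaining a partial order follows TopRank [18], and random adjacent swaps are used in BubbleRank [19].

Here the position of the test is essential. Only arms already known to precede one of the pair may be placed ahead of it. Any other arm could intercept exactly the queries on which the pair differs.

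> **Algorithm 3: Pair Elimination (PE)**
>
> Start with the empty partial order $\prec$, with $Z_{ij}=n_{ij}=0$, and with $\beta=2\log(KT)$. Once $\prec$ is total, play it. Until then, in each slot:
> 1. Draw a uniformly random ordered pair $(i,j)$ of incomparable arms. Let $B_{ij}=\{k:k\prec i\text{ or }k\prec j\}$.
> 2. Play $B_{ij}$, then $i$, then $j$, then the rest. Order the first and last groups by a linear extension of $\prec$ fixed before Step 1.
> 3. Add $Y_t$ to $Z_{ij}$, subtract it from $Z_{ji}$, and increment the common count $n_{ij}=n_{ji}$.
> 4. If $Z_{ij}\ge\sqrt{2\beta n_{ij}}$, add $i\prec j$ and take the transitive closure.

**Theorem 6.** *PE runs in polynomial time, and for ranked queries*
$$\mathcal R^{PE}(T)\le K^3\sqrt{2T\log(KT)}+K^4.$$

*Proof.* Step 4 relates only incomparable arms, so $\prec$ remains a partial order. Every played ordering extends it. Label the arms so that $\mathcal L^*=(1,\dots,K)$. For $i<j$ incomparable in slot $t$, define

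$$g_{ij}(t)=\big(p_j(t)-p_i(t)\big)\,\mathbb 1\{i,j\in S_t,\ B_{ij}\cap S_t=\emptyset\}\ge0.$$

Condition on the past, on the query, and on the pair $\{i,j\}$ being tested. The increment of $Z_{ij}$ then lies in $[-1,1]$ and has mean $g_{ij}(t)/2$. By Azuma's inequality, the $n$th test of this pair adds the false relation $j\prec i$ with probability at most $e^{-\beta}$. There are $M=\binom K2$ pairs, so a false relation is ever added with probability at most $MTe^{-\beta}\le1/(2T)$.

Suppose that $\prec$ is correct in slot $t$, and that the displayed arm $j$ differs from $i=\min S_t$. No arm of $S_t$ precedes $j$ in $\prec$, because $j$ was displayed. None precedes $i$, because $\prec$ is correct. Hence $i$ and $j$ are incomparable and $B_{ij}\cap S_t=\emptyset$. The regret of the slot is therefore $g_{ij}(t)$.

This is at most the sum of $g$ over all incomparable pairs. That sum is at most $2M$ times the conditional mean increment of $\sum_{i<j}Z_{ij}$, and this increment has nonnegative mean in every slot. Step 4 ensures $Z_{ij}\le\sqrt{2\beta n_{ij}}+1$, and $\sum_{i<j}n_{ij}\le T$. By Cauchy–Schwarz,

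$$\mathcal R^{PE}(T)\le2M\,\mathbb E\sum_{i<j}Z_{ij}+\tfrac12\le2M\big(\sqrt{2\beta MT}+M\big)+\tfrac12.$$

The claim follows from $M\le K^2/2$. ∎

### E. Exponential Weights

Finally, we drop the ranking. For $j\notin B$, let $[B,j]$ be the set of orderings in which the arms ahead of $j$ are exactly those of $B$.

> **Algorithm 4: Exponential Weights (EW)**
>
> Let $P_1$ be uniform on orderings, and let $\gamma=\sqrt{2^{2-K}\log(K!)/T}$. In slot $t$:
> 1. Play $\mathcal L_t\sim P_t$. If nothing is displayed, keep $P_{t+1}=P_t$.
> 2. Otherwise let $c_t=[B,I_t]$ be the class containing $\mathcal L_t$. Put $\hat\ell_t(\mathcal L)=(1-Y_t)\mathbb 1\{\mathcal L\in c_t\}/P_t(c_t)$ and $P_{t+1}\propto P_te^{-\gamma\hat\ell_t}$.

**Theorem 7.** *For unrestricted queries, $\mathcal R^{EW}(T)\le\sqrt{2^KT\log(K!)}$. Conversely, if $T\ge8^K$, then for every policy there are i.i.d. queries on which $\mathcal R(T)\ge\sqrt{2^{K-1}T}/32$.*

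The proof is in the Appendix. The upper bound is the standard analysis of [14], applied to these classes. The lower bound hides a needle by inclusion–exclusion, in the spirit of [20]. It shows that stationary queries alone do not make regret $\mathrm{poly}(K)\sqrt T$ possible.

## Appendix

### Proof of Lemma 1

All $\hat p_i(t)$ and $z_i(t)$ lie in $[0,1]$, so $0\le C_i(t)\le t$. Also, $0\le\eta_t-\eta_{t+1}\le\eta_t/(2t)$. Hence, for every arm,

$$\log\frac{w_i(t+1)}{w_i(t)}=-\eta_{t+1}\hat p_i(t)+(\eta_t-\eta_{t+1})C_i(t)\in[-\eta_t,\ \eta_t/2].$$

Each ratio $w_i/\sum_{j\in S}w_j$ therefore changes by a factor between $e^{-3\eta_t/2}$ and $e^{3\eta_t/2}$. The same holds for $q_i$, which is a fixed nonnegative combination of these ratios. Step 3 then gives (3). ∎

### Proof of Lemma 2

We drop the index $i$. By (2), the first expectation equals

$$\mathbb E\sum_t\big(z(t)-\hat p(t)\big)=\mathbb E\Big[\hat p(T+1)+\sum_t(1-e^{-2\eta_t})z(t)\Big]\le1+2\sum_t\eta_t.$$

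For the second, divide (2) by $q(t)$ and use (3):

$$\hat p(t)-p(t)=\frac{\hat p(t)}{q(t)}-\mathbb E_t\frac{z(t)}{q(t)}\le\frac{\hat p(t)}{q(t)}-\mathbb E_t\frac{\hat p(t+1)}{q(t+1)}.$$

In expectation the right side telescopes, and $\hat p(1)=0$. ∎

### Proof of Lemma 3

This is the usual exponential-weights bound. Put

$$\Phi_t(x)=-\frac1x\log\Big(\frac1{|S|}\sum_{j\in S}e^{-xC_j(t)}\Big).$$

By Hoeffding's lemma, the weighted average in slot $t$ is at most $\Phi_{t+1}(\eta_t)-\Phi_t(\eta_t)+\eta_t/8$. By the power-mean inequality, $\Phi_t$ is nonincreasing in $x$. The differences therefore sum to at most $\Phi_{T+1}(\eta_T)\le C_i(T+1)+(\log K)/\eta_T$. ∎

### Proof of Theorem 3

Put $\Lambda=\log(e/(\rho\Delta))$. Since $K\rho\le1$, we have $\Lambda\ge\log K$. For a large absolute constant $c_0$, define

$$t_0=\left\lceil\frac{c_0K^3\Lambda^2}{\rho^2\Delta^2\log K}\right\rceil,\qquad d_i(s)=(s-1)p_i-C_i(s).$$

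Fix $t>t_0$. We bound $d_i(t)$ from both sides.

**Overestimation.** Drop the index $i$. Let $\lambda=\eta_t/2\le1/4$ and

$$V_s=e^{-\lambda d(s)}\big(1+\lambda\hat p(s)/q(s)\big).$$

For $s<t$, write $x=\lambda(\hat p(s)-p)\in[-\lambda,\lambda]$. By (2) and (3),

$$e^{\lambda d(s)}\,\mathbb E_sV_{s+1}\le e^x\Big(1-e^{-\lambda}x+e^{-\lambda}\lambda\frac{\hat p(s)}{q(s)}\Big)\le1+2\lambda^2+\lambda\frac{\hat p(s)}{q(s)}.$$

The last step uses $e^x(1-x)\le1$ and $xe^x(1-e^{-\lambda})\le2\lambda^2$. Thus $\mathbb E_sV_{s+1}\le(1+2\lambda^2)V_s$, and $\mathbb EV_t\le e^{2\lambda^2t}\le2$. Markov's inequality gives

$$\mathbb P\big(d_i(t)\le-(t-1)\Delta/4\big)\le2e^{-\eta\sqrt t\,\Delta/16}.\tag{6}$$

**Underestimation.** Call slot $s$ *good for $i$* if $C_i(s)\le C_j(s)$ for all $j>i$. In such a slot, arm $i$ has the largest weight in every $S$ with $\min S=i$. Hence $q_i(s)\ge\kappa:=\rho/K$. Define

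$$W_i(u)=\sum_{s<u}\mathbb 1\{s\text{ good for }i\}\,\frac{z_i(s)-\mathbb E_sz_i(s)}{q_i(s)}.$$

The increments of this martingale, and their conditional variances, are bounded by $1/\kappa$. Let $a=t\Delta/(32K)$. By Freedman's inequality [21],

$$\mathbb P\Big(\max_{i,\,u\le t}|W_i(u)|>a\Big)\le2K\exp\Big(-\frac{\kappa a^2}{2t+2a/3}\Big)\le2K\exp\Big(-\frac{\rho\Delta^2t}{3072K^3}\Big).\tag{7}$$

Assume that this event does not occur. Consider an interval of slots $u,\dots,v-1$, with $v\le t$, all good for $i$. By (2),

$$d_i(v)-d_i(u)\le\sum_{s=u}^{v-1}\frac{z_i(s)-\hat p_i(s)}{q_i(s)}+2a.$$

Pair each $z_i(s)$, except the last, with $\hat p_i(s+1)$. By Lemma 1, each pair contributes at most $(1-e^{-7\eta_s/2})/\kappa\le4\eta_s/\kappa$. The last $z_i$ contributes at most $1/\kappa$. So the increase over the interval is at most

$$\Gamma=(1+8\eta\sqrt t)/\kappa+2a.$$

If slot $s$ is not good for $i$, then $C_i(s)>C_j(s)$ for some $j>i$, and so $d_i(s+1)\le d_j(s)+1$. By considering the last such slot, downward induction on $i$ gives $d_i(u)\le(K-i+1)(\Gamma+1)$ for all $u\le t$. For large $c_0$, therefore,

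$$d_i(t)\le\frac{K^2(2+8\eta\sqrt t)}\rho+\frac{t\Delta}{16}\le\frac{(t-1)\Delta}4.$$

**Conclusion.** Outside the events in (6) and (7), we have $C_{i+1}(t)-C_i(t)\ge(t-1)\Delta/2$ for all $i<K$. Arm $i+1$ then precedes arm $i$ with probability at most $e^{-\eta_t(t-1)\Delta/2}$. By the choice of $t_0$, a union bound gives

$$\mathbb P\big(\mathcal L_t\ne(1,\dots,K)\big)\le5Ke^{-\alpha\sqrt{t/t_0}},\qquad\alpha=\sqrt{c_0}\,\Lambda/3072.$$

The sum over $t>t_0$ is at most $20Kt_0e^{-\alpha}$. This is at most 1 for large $c_0$, since $Kt_0=O(c_0e^{8\Lambda})$. By Theorem 2, the first $t_0$ slots cost $O(K^2\Lambda/(\rho\Delta))$. ∎

### Proof of Theorem 5

Draw $A\subseteq[K]$ uniformly at random, and set

$$b=\lceil7\log_2K\rceil,\qquad m=\lceil8bT/K\rceil,\qquad\delta=(128\,b^8m\log K)^{-1/2}.$$

For large $K$, the assumption on $T$ gives $m\le9bT/K$ and $4\delta\le K^{-2b-4}$. Also, $T\delta^2\le K/1536$.

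All arms start *active*. An arm is retired once it has been among the first $b$ active arms of the ordering in $m$ slots. Retired arms never accept. At most $bT/m\le K/8$ arms are retired in total.

**The queries.** Fix a slot. Let $U$ be the active set, and put $G=U\cap A$ and $F=U\setminus A$. Describe a query by its set $R=U\setminus S_t$ of rejecting active arms.

Let $D_0$ be the law obtained by drawing a uniform $\theta\in[0,1]$ and letting each active arm reject independently with probability $\theta$. For $B\subseteq U$,

$$D_0(R\supseteq B)=\frac1{|B|+1},\qquad\text{and}\qquad D_0(R)\ge K^{-b-2}\ \text{ if }|R|\le b.$$

Next define a measure $\nu$ on *planted* queries. It is zero if $F=\emptyset$. Otherwise it has the following atoms.

- For each $i\in G$, there is mass $2\delta$ on $S_t=F\cup\{i\}$. Arm $i$ has error probability $1/2$, and the arms of $F$ have error probability $1$.
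- There is mass $2\delta|G|$ on $S_t=F$, with all error probabilities $0$.

Let $h(B)=\nu(R\supseteq B)$. Then $0\le h\le4\delta K$, and $h(B)=0$ unless $B\subseteq G$. Define

$$\xi(R)=\sum_{R\subseteq B\subseteq U,\ |B|\le b}(-1)^{|B\setminus R|}h(B).$$

This vanishes for $|R|>b$, and $|\xi(R)|\le4\delta K^{b+2}\le K^{-b-2}$. Hence $D_0-\xi\ge0$. By Möbius inversion, $\sum_{R\supseteq B}\xi(R)=h(B)\mathbb 1\{|B|\le b\}$.

Nature draws the query from the probability measure $(D_0-\xi)+\nu$. On the first component, all error probabilities are $1/2$. These queries are two-tier with reliable set $A$, and

$$\mathbb P(R\supseteq B)=\frac1{|B|+1}+h(B)\mathbb 1\{|B|>b\}.\tag{8}$$

**The observations.** Let $N_t$ be the length of the initial run of reliable arms in $\mathcal L_t$ restricted to $U$. Suppose that $F\neq\emptyset$.

The first arm of $F$ is displayed on the planted query $F$. It is also displayed on $|G|-N_t$ of the planted queries $F\cup\{i\}$. So the probability that it is displayed and succeeds exceeds half its display probability by

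$$\delta|G|-\delta(|G|-N_t)=\delta N_t.$$

Every other displayed arm succeeds with probability $1/2$. The expected regret of the slot is therefore $\delta(|G|-N_t)$.

Define the *null law* of an observation as follows. The $r$th active arm is displayed with probability $1/(r(r+1))$, and its feedback is a fair coin. There are two cases.

- If $N_t<b$, the last term of (8) vanishes on every prefix of the ordering. The observation has the null law, except that the success probability at position $N_t+1$ is raised by $\delta N_t(N_t+1)(N_t+2)\le\delta b^3$.
- If $N_t\ge b$, each of the at most $2K+1$ outcomes has probability within $4\delta K$ of its null probability, which is at least $1/(4K^2)$. Using $\mathrm{KL}\le\chi^2$, we get $\mathrm{KL}(\text{null}\,\|\,\text{true})\le384K^5\delta^2$.

Let $\mathbb Q_A$ be the law of the interaction when the null law is substituted whenever $N_t\ge b$. Let $\mathbb Q$ and $\mathbb P$ be the joint laws of $A$ and the interaction, with and without this substitution.

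**Long runs are rare.** We use a stability argument of the kind familiar from differential privacy [22]. Let $H_t$ be the set of the first $b$ active arms in slot $t$. Fix a $b$-set $H$, and let $A$ and $A'$ agree outside $H$.

The observation laws under $\mathbb Q_A$ and $\mathbb Q_{A'}$ differ only when $H_t\cap H\ne\emptyset$. This happens in at most $bm$ slots. In each of them, the log-likelihood ratio changes by at most $4\delta b^3$ in absolute value. Its conditional mean under $\mathbb Q_A$ is at most $(4\delta b^3)^2$.

Put $v=bm(4\delta b^3)^2=1/(8b\log K)$. By Azuma's inequality, the total log-likelihood ratio exceeds 1 with $\mathbb Q_A$-probability at most $e^{-(1-v)^2/(2v)}\le K^{-b}$. Hence

$$\mathbb Q_A(H_t=H)\le e\,\mathbb Q_{A'}(H_t=H)+K^{-b}.$$

Average over the $2^b$ choices of $A'$. Then multiply by $2^{-K}$ and sum over all $H$ and all $A\supseteq H$. This gives

$$\mathbb Q(N_t\ge b)=\mathbb Q(H_t\subseteq A)\le e2^{-b}+\binom Kb2^{-b}K^{-b}\le4\cdot2^{-b}.$$

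By the chain rule,

$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le T\cdot4\cdot2^{-b}\cdot384K^5\delta^2\le1/K.$$

Pinsker's inequality now gives $\mathbb P(N_t\ge b)\le4K^{-7}+K^{-1/2}$.

**Conclusion.** For large $K$ and each $t$, with probability at least $1/2$ we have both $N_t<b$ and $K/4\le|A|\le3K/4$. On this event, $F\ne\emptyset$ and $|G|-N_t\ge K/8-b\ge K/16$. No slot has negative regret.

The regret averaged over $A$ is therefore at least $\delta KT/32\ge cK^{3/2}\sqrt T/\log^5K$. Some fixed $A$ has at least this regret. ∎

### Proof of Theorem 7

**Upper bound.** Given a nonempty $S_t$, the classes $[B,j]$ with $j\in S_t$ and $B\cap S_t=\emptyset$ partition the orderings. There are $|S_t|2^{K-|S_t|}\le2^{K-1}$ such classes, and $r_t$ is constant on each.

Hence $\hat\ell_t(\mathcal L)$ is unbiased for $1-r_t(\mathcal L)$, and $\mathbb E\sum_{\mathcal L}P_t(\mathcal L)\hat\ell_t(\mathcal L)^2\le2^{K-1}$. The exponential-weights inequality for nonnegative losses gives

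$$\mathcal R^{EW}(T)\le\frac{\log(K!)}\gamma+\frac\gamma2\,2^{K-1}T=\sqrt{2^KT\log(K!)}.$$

**Lower bound.** Put $n=K-1$ and $\epsilon=\frac18\sqrt{2^n/T}\le2^{-n-2}$. Arm $K$ always accepts. The set $S\subseteq[n]$ of other accepting arms is empty with probability $1/2$ and uniform otherwise. Call its law $D$, so that $D(S)\ge2^{-n-1}$.

In the null instance, all success probabilities are $1/2$. In the instance indexed by $A\subseteq[n]$, only arm $K$ is changed. Its success probability is

$$\frac12+\frac\epsilon{D(S)}(-1)^{|S\cap A|}\,\mathbb 1\{[n]\setminus A\subseteq S\}\in[0,1].$$

Let $B$ be the set of arms placed ahead of arm $K$. By inclusion–exclusion,

$$\sum_{S:\,S\cap B=\emptyset}(-1)^{|S\cap A|}\,\mathbb 1\{[n]\setminus A\subseteq S\}=\mathbb 1\{B=A\}.$$

So the expected reward is $1/2+\epsilon\mathbb 1\{B=A\}$, and the observation has its null law unless $B=A$. If $B=A$, arm $K$ is displayed with some probability $q\ge1/2$. The divergence of the null observation law from the true one is then $q\,\mathrm{kl}(1/2,\,1/2+\epsilon/q)\le8\epsilon^2$.

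Choose $A$ so that, under the null instance, $B=A$ holds in at most $2^{-n}T$ slots in expectation. The divergence over the whole interaction is at most $8\epsilon^22^{-n}T=1/8$. By Pinsker's inequality, under instance $A$ the expected number of such slots is at most $2^{-n}T+T/4\le3T/4$. The regret is therefore at least $\epsilon T/4=\sqrt{2^{K-1}T}/32$. ∎
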